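\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\br}{\mathbf r}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\Iup}{\overline{\mathcal I}}
\newcommand{\Ilo}{\underline{\mathcal I}}
\DeclareMathOperator{\re}{Re}

\title{Multipole Expansions of Optimal Length for Isotropic Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast summation methods replace a kernel by a separable expansion in the far field, and the length of that expansion governs their cost. The Fast Kernel Transform (FKT) supplies an expansion for isotropic analytic kernels, but leaves open how many terms are needed. We give an expansion that converges at every separation ratio $\theta<1$ and is nearly optimal among all separable approximations, and we determine its length. For a large class of kernels singular at the origin, accuracy $\epsilon$ in dimension $d$ requires $(c_d(\theta)+o(1))\log^d(1/\epsilon)$ terms, where $c_d(\theta)$ is explicit and does not depend on the kernel. The class contains the Mat\'ern, power-law and powered exponential kernels, apart from explicit exceptions for which the constant is zero. The constant $c_d(\theta)$ is smaller than that of the FKT for every $\theta$, by a factor above $5$ at $\theta=3/4$ and of order $1/(1-\theta)$ as $\theta\to1$.
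\end{abstract}

\section{Introduction}

Products with kernel matrices are a bottleneck in Gaussian process regression, density estimation and particle simulation. Tree codes \cite{BH} and the Fast Multipole Method \cite{GR} accelerate them by writing $K(|\br'-\br|)$, for sources $\br'$ in a ball and targets $\br$ outside a larger ball, as a short sum of products of functions of $\br'$ and functions of $\br$.

The main theorem of Ryan, Ament, Gomes and Damle \cite[Theorem 3.1]{FKT} gives such an expansion for isotropic kernels analytic away from the origin. Its angular factors are spherical harmonics, its radial factors are power series in $r'=|\br'|$, and its truncation at order $p$ has $\binom{p+d}{d}$ terms. It is asserted where the Taylor series of $K(r\sqrt{1+\varepsilon})$ converges, with $r=|\br|$, $\varepsilon=(r'/r)^2-2(r'/r)\cos\gamma$, and $\gamma$ the angle between the points. For a kernel singular at the origin, this does not cover all angles once $r'/r>\sqrt2-1$. Those authors ask for useful error guarantees and for a rigorous account of the kernels on which the method excels.

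\paragraph{Contribution}
We keep the angular factors and replace the radial power series by interpolation at adaptively chosen radii. Theorem~\ref{thm:main} gives an error bound at every separation ratio and shows that no shorter separable approximation is substantially more accurate. Its central assertion is the exact leading constant in the optimal number of terms. The lower bound holds for each individual kernel and against all separable approximations. For kernels assembled from real powers, logarithms and entire functions, we obtain a complete dichotomy: the constant is either $c_d(\theta)$ or $0$.

\section{Prior Work}

\paragraph{Analytic Expansions}
Polynomial approximation gives $O(\log^d(1/\epsilon))$ terms for analytic kernels; see Wang, Li and Darve \cite{WLD} for rank bounds in the radial case. Fernando, Lin and Kl\"ockner \cite{FLK} bound the Taylor error under derivative estimates, and reduce $O(p^d)$ terms to $O(p^{d-1})$ for kernels that solve an elliptic equation with constant coefficients. Part (iv) of our theorem uses the same mechanism. Without such an equation their expansion still has $\binom{p+d}{d}$ terms.

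\paragraph{Adaptive Compression}
The construction closest to ours is that of Ryan and Damle \cite{RD}. They compress each radial factor by a data-dependent singular value decomposition and observe nearly optimal ranks in experiments. Our rule for choosing radii is the maximum-volume principle \cite{GT} in its local form \cite{DGTY}, with variable size as in Schork and Gondzio \cite{SG}. Part (i) of our theorem combines these two known ideas. The main novelty is in parts (ii) and (iii), which count the resulting terms.

\paragraph{Potential Theory}
In one variable, rational functions improve on polynomial rank bounds; see Beckermann and Townsend \cite{BT} and Webb \cite{Webb}. Parts (ii) and (iii) are patterned on the theorems of Parfenov \cite{Par} and Gonchar and Rakhmanov \cite{GoR} on rational approximation, and we borrow Parfenov's idea of estimating products of singular values. In several variables, Zakharyuta and Nivoche expressed the widths of whole classes of holomorphic functions through a capacity; see \cite{BN}. Our model kernel $\rho^{-d}$ is close to that theory, since an inversion turns it into the Szeg\H{o} kernel of the Lie ball. Widths of a class do not, however, bound the rank of an individual kernel such as a Mat\'ern kernel from below. We pass from the model to other kernels by total positivity \cite{Kar}.

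\section{The Optimal Multipole Expansion}

\subsection{Low-rank kernel approximations}

Fix $d\ge2$, $0<\theta<1$ and $m\ge0$, and put $\ell=\log(1/\theta)$. After rescaling, sources satisfy $r'\le\theta$ and targets satisfy $r\ge1$. A separable approximation with $N$ terms is a sum $S=\sum_{i=1}^NU_i(\br)V_i(\br')$ with complex Borel factors that are bounded on bounded sets. Its \emph{error} is
\[
\sup_{r'\le\theta,\ r\ge1}r^{-m}\,\bigl|K(|\br'-\br|)-S(\br',\br)\bigr|.
\]
The weight accommodates growing kernels, and $m=0$ gives the uniform error. Let $\cN(L)$ be the least number of terms that achieves error at most $e^{-L}$.

We use three nested classes of complex-valued kernels.
\begin{itemize}
\item $K$ is \emph{admissible} if it is holomorphic, with $|K(\rho)|\le B(1+|\rho|)^m$, at all complex points within some distance $\eta_0>0$ of $[1-\theta,\infty)$.
\item $K$ is a \emph{half-plane kernel} if it is holomorphic for $\re\rho>0$ and is $O(|\rho|^m)$ as $\re\rho\to\infty$ in each horizontal strip.
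\item A half-plane kernel is \emph{nondegenerate} if it continues holomorphically to a sector $|\arg\rho|<\pi/2+\delta$ with $\delta>0$, and has there an asymptotic expansion
\begin{equation}\label{eq:asym}
K(\rho)\sim\sum_i\rho^{b_i}p_i(\log\rho),\qquad\rho\to0,
\end{equation}
in which at least one term is not polyharmonic. Here the $b_i$ are real and increase strictly to infinity, and the $p_i$ are polynomials, possibly zero.
\end{itemize}
A function is polyharmonic if some power of $\Delta=\partial_\rho^2+\frac{d-1}{\rho}\partial_\rho$ annihilates it. These functions are spanned by $\rho^{2j}$, $\rho^{2-d+2j}$ and, for even $d$, $\rho^{2j}\log\rho$, with $j=0,1,\dots$.

\subsection{Selection of radii}

Let $Y_k^h$, $h\in\mathcal H_k$, be real spherical harmonics of degree $k$, orthonormal for the uniform probability measure on the sphere and evaluated at the direction of their argument. Define the radial factors $A_k$ by
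\begin{equation}\label{eq:harm}
K(|\br'-\br|)=r^m\sum_{k=0}^\infty\sum_{h\in\mathcal H_k}Y_k^h(\br)Y_k^h(\br')\,A_k(r',r).
\end{equation}
Each is a one-dimensional integral of $K$, given in \eqref{eq:FH}.

Fix $L\ge2$ and a degree $k$. A \emph{configuration} consists of radii $s_1,\dots,s_n\in[0,\theta]$ and $t_1,\dots,t_n\in[1,\infty)$. Its \emph{score} is $e^{nL}|\det M_k|$, where $(M_k)_{ij}=A_k(s_i,t_j)$. The empty configuration has score $1$. A \emph{move} either appends one radius of each kind or deletes one radius of each kind. A configuration is \emph{stable} if its score is at least $1/2$ and no move more than doubles it. To find one, start from the empty configuration and make moves that more than double the score until none remains.

Given a stable configuration of size $n_k$ for each $k$, the expansion is
\begin{equation}\label{eq:exp}
S_L(\br',\br)=r^m\sum_k\sum_{h\in\mathcal H_k}Y_k^h(\br)Y_k^h(\br')\sum_{i,j=1}^{n_k}A_k(r',t_j)\,(M_k^{-1})_{ji}\,A_k(s_i,r),
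\end{equation}
where the radii depend on $k$. It is separable with $\cP(L)=\sum_k|\mathcal H_k|\,n_k$ terms.

\subsection{The length of the expansion}

For $0\le\kappa\le1/\ell$, let $E=E(\kappa)\ge0$ be the unique solution of
\begin{equation}\label{eq:E}
\int_\theta^1\sqrt{\kappa^2+\frac{Ew}{(w-\theta)(1-\theta w)}}\ \frac{dw}{w}=1,
\end{equation}
and set
\begin{equation}\label{eq:c}
\Phi(\kappa)=\frac1{2\pi}\int_0^\pi\left(\sqrt{\kappa^2+\frac{E}{|1-\theta e^{i\phi}|^2}}-\kappa\right)d\phi,
\qquad
c_d(\theta)=\frac{2}{(d-2)!}\int_0^{1/\ell}\kappa^{d-2}\Phi(\kappa)\,d\kappa.
\end{equation}

\begin{theorem}\label{thm:main}
Let $K$ be admissible. The following hold for every choice of stable configurations.
\begin{enumerate}
\item[(i)] The expansion \eqref{eq:exp} has $\cP(L)\le CL^d$ terms and error at most $CL^{d-1}e^{-L}$. Every separable approximation with fewer terms has error at least $e^{-L}/(2\cP(L)^2)$. Consequently
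\begin{equation}\label{eq:sandwich}
\cN(L-C\log L)\le\cP(L)\le\cN(L+C\log L).
\end{equation}
The selection procedure stops after at most $CL^2$ moves in each degree. The constant $C$ depends only on $d,\theta,m,\eta_0,B$.
\item[(ii)] If $K$ is a half-plane kernel, then
\[
\liminf_{L\to\infty}\frac{\cP(L)}{L^d}\le c_d(\theta),\qquad
\limsup_{L\to\infty}\frac{\cP(L)}{L^d}\le\Bigl(1+\frac1d\Bigr)^dc_d(\theta).
\]
\item[(iii)] If $K$ is nondegenerate, then
\[
\lim_{L\to\infty}\frac{\cP(L)}{L^d}=\lim_{L\to\infty}\frac{\cN(L)}{L^d}=c_d(\theta).
\]
\item[(iv)] Both limits equal $0$ if $K$ is a half-plane kernel of the form
\[
K(\rho)=f_1(\rho^2)+\rho^{2-d}f_2(\rho^2)+f_3(\rho^2)\log\rho,
\]
where the $f_i$ are entire and $f_3=0$ for odd $d$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:tech}. If targets are confined to a bounded shell $1\le r\le R$, the proof of (i) applies unchanged to every kernel that is real analytic on $(0,\infty)$. The expansion therefore covers all kernels of \cite{FKT} and all pairs with $r'<r$.

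\section{Analysis}

\subsection{Truncation Error}

The order-$p$ truncation of the FKT is the Taylor polynomial of degree $p$ in $\br'$. We need an estimate for it, both for comparison and in the proofs. Related bounds appear in \cite{FLK}.

\begin{lemma}[Taylor truncation]\label{lem:taylor}
Let $r'<\delta<r$. Suppose $K$ is holomorphic near the disc $|\rho-r|\le\delta$ and bounded by $B$ on it. Then $K(|\br'-\br|)$ differs from its Taylor polynomial of degree $p$ in $\br'$ by at most $B(r'/\delta)^{p+1}/(1-r'/\delta)$.
\end{lemma}
\begin{proof}
The map $\log(1+z)$ is convex and univalent on the unit disc, so it sends $|z|\le\delta/r$ onto a convex set. Hence
\[
\varrho(z)=r\exp\bigl(\tfrac12\log(1-ze^{i\gamma}/r)+\tfrac12\log(1-ze^{-i\gamma}/r)\bigr)
\]
satisfies $|\varrho(z)-r|\le\delta$ for $|z|\le\delta$. For real $z$ it is the distance from $\br$ to $z\br'/r'$. Apply Cauchy's estimates to $K(\varrho(z))$.
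\end{proof}

For a half-plane kernel we may let $\delta\uparrow1$, so the FKT reaches error $e^{-L}$ with
\begin{equation}\label{eq:fktcount}
\Bigl(\frac1{d!\,\ell^d}+o(1)\Bigr)L^d
\end{equation}
terms. For a nondegenerate kernel its geometric rate $\theta^p$ cannot be improved. Indeed, at $r=1$ and $\gamma=\pi/2$ the series is that of $K(\sqrt{1+z^2})$, which is singular at $z=\pm i$.

\subsection{Computational Complexity}

Applying the stored source and target matrices of a tree node costs $O(\cP)$ per point, so we compare $c_d(\theta)$ with the constant in \eqref{eq:fktcount}. Let $\mathcal G(\theta)$ be the modulus of the unit disc slit along $[0,\theta]$, that is, the logarithm of the ratio of radii of a conformally equivalent annulus. Classically \cite{LV},
\[
\mathcal G(\theta)=\frac\pi2\,\frac{\mathrm K_{\rm ell}(\sqrt{1-\theta^2})}{\mathrm K_{\rm ell}(\theta)}>\ell,
\]
where $\mathrm K_{\rm ell}$ is the complete elliptic integral of the first kind as a function of its modulus.

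\begin{lemma}[Size of the constant]\label{lem:const}
The function $c_d$ is positive and continuous on $(0,1)$, and
\[
c_d(\theta)\le\frac{\ell}{\mathcal G(\theta)}\cdot\frac1{d!\,\ell^d}.
\]
For $\theta\ge1/2$, the product $\ell^{d-1}c_d(\theta)$ lies between positive constants depending only on $d$.
\end{lemma}

The proof is in Section~\ref{sec:equil}. The ratio $\mathcal G(\theta)/\ell$ exceeds $2.8$ at $\theta=1/2$. It exceeds $5.1$ at $\theta=3/4$, the value used for the timings in \cite{FKT}. Since $(1+1/d)^d<e<2.8$, even the upper limit in (ii) is below \eqref{eq:fktcount} at these values. As $\theta\to1$, the constant drops from order $(1-\theta)^{-d}$ to order $(1-\theta)^{1-d}$.

\subsection{Limitations}

The limits are taken with $K$, $d$ and $\theta$ fixed, and we give no rate for them. We bound the number of moves in the selection procedure, but not the cost of searching for a move, the cost of evaluating $A_k$, or the working precision. We have not run numerical experiments. The Cauchy and rational quadratic kernels satisfy (i) and (ii), but their singularities lie away from the origin and we do not determine their exact constants.

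\section{Examples}

Suppose a half-plane kernel is a finite sum of functions $\rho^b(\log\rho)^jf(\rho)$, with $b$ real, $j\ge0$ an integer and $f$ entire. Expanding each $f$ gives a convergent series \eqref{eq:asym}. If some term is not polyharmonic, then (iii) applies. Otherwise the terms regroup into the form in (iv), because their coefficients decay faster than any geometric sequence. This is the dichotomy announced in the introduction.

Table~\ref{tab} follows by inspecting the series at the origin. It also explains the dashes in the table of radial ranks in \cite{FKT}, which mark cases where no shortening was found. Those kernels are all nondegenerate. Radial ranks bounded independently of $k$ and $p$ would give $\cN(L)=O(L^{d-1})$, contradicting (iii).

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Kernel & Exceptional cases\\
\midrule
$\rho^b$, $b$ real & $b$ or $b+d-2$ is a nonnegative even integer\\
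Mat\'ern of order $\nu>0$ & $\nu+d/2$ is an integer\\
$\exp(-\rho^b)$, $0<b<2$ & $b=1$ and $d$ is odd\\
$e^{-\rho}/\rho$, \ $e^{i\rho}/\rho$, \ $\cos(\rho)/\rho$ & $d$ is odd\\
$\log\rho$, \ $\rho^2\log\rho$ & $d$ is even\\
\bottomrule
\end{tabular}
\caption{The limit of $\cN(L)/L^d$ is $0$ in the exceptional cases and $c_d(\theta)$ in all others, at every length scale. For growing kernels, $m$ is chosen to dominate the growth.}
\label{tab}
\end{table}

\section{Discussion}

To leading order, the optimal length of a far-field expansion depends on neither the strength of a nondegenerate singularity nor the length scale. Spherical harmonics lose nothing at this order, and the whole excess of the FKT comes from its radial power series. Two questions remain: whether the factor $(1+1/d)^d$ in (ii) can be removed, and whether expansions of optimal length admit fast translation operators.

\begin{thebibliography}{99}
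\bibitem{BN} O. F. Bandtlow and S. Nivoche. New solution of a problem of Kolmogorov on width asymptotics in holomorphic function spaces. arXiv:1906.00918.
\bibitem{BH} J. Barnes and P. Hut. A hierarchical $O(N\log N)$ force-calculation algorithm. \emph{Nature} 324, 1986.
\bibitem{BT} B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.} 38, 2017.
\bibitem{DGTY} A. Damle, S. Glas, A. Townsend and A. Yu. How to reveal the rank of a matrix? arXiv:2405.04330.
\bibitem{FLK} I. Fernando, C. Lin and A. Kl\"ockner. Automatic synthesis of low-complexity translation operators for the fast multipole method. arXiv:2305.17867.
\bibitem{GoR} A. A. Gonchar and E. A. Rakhmanov. Equilibrium distributions and degree of rational approximation of analytic functions. \emph{Mat. Sb.} 134, 1987.
\bibitem{GT} S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemp. Math.} 280, 2001.
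\bibitem{GR} L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. \emph{J. Comput. Phys.} 73, 1987.
\bibitem{Kar} S. Karlin. \emph{Total Positivity}. Stanford University Press, 1968.
\bibitem{LV} O. Lehto and K. I. Virtanen. \emph{Quasiconformal Mappings in the Plane}. Springer, 1973.
\bibitem{Par} O. G. Parfenov. Estimates of the singular numbers of the Carleson imbedding operator. \emph{Mat. Sb.} 131, 1986.
\bibitem{FKT} J. P. Ryan, S. Ament, C. P. Gomes and A. Damle. The Fast Kernel Transform. arXiv:2106.04487.
\bibitem{RD} J. P. Ryan and A. Damle. Linear time kernel matrix approximation via hyperspherical harmonics. arXiv:2202.03655.
\bibitem{ST} E. B. Saff and V. Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{SG} L. Schork and J. Gondzio. Rank revealing Gaussian elimination by the maximum volume concept. \emph{Linear Algebra Appl.} 592, 2020.
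\bibitem{WLD} R. Wang, Y. Li and E. Darve. On the numerical rank of radial basis function kernels in high dimension. arXiv:1706.07883.
\bibitem{Wat} G. N. Watson. \emph{A Treatise on the Theory of Bessel Functions}. Cambridge University Press, 1944.
\bibitem{Webb} M. Webb. Low-rank approximation of analytic kernels. arXiv:2509.14017.
\end{thebibliography}

\appendix
\section{Technical Details}\label{sec:tech}

After recalling some special functions, we prove (i) and express the integral of $\cN$ through determinants. We then count terms for the single kernel $\rho^{-d}$ and transfer the count to other kernels by comparing determinants. The last subsection proves (iv). Constants $C$ never depend on $L$ or $k$.

\subsection{Spherical Harmonics and Bessel Functions}

Put $\alpha=d/2-1$ and $h_k=|\mathcal H_k|\sim2k^{d-2}/(d-2)!$. The sum $Z_k(\cos\gamma)=\sum_hY_k^h(\br)Y_k^h(\br')$ is a polynomial of degree $k$ in $\cos\gamma$. It is orthogonal on the sphere to polynomials of lower degree, and $|Z_k|\le h_k$. For a unit vector $\mathbf e$, the Funk--Hecke formula gives
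\begin{equation}\label{eq:FH}
A_k(s,t)=t^{-m}\int_{|\xi|=1}K(|s\xi-t\mathbf e|)\,\frac{Z_k(\xi\cdot\mathbf e)}{h_k}\,d\xi .
\end{equation}
The Poisson kernel has the expansion
\begin{equation}\label{eq:poisson}
\frac{1-x^2}{(1-2x\cos\gamma+x^2)^{d/2}}=\sum_kx^kZ_k(\cos\gamma),\qquad0\le x<1.
\end{equation}

Let $\mathsf I_\nu,\mathsf K_\nu$ be the modified Bessel functions, and put $g(z)=z^{-\alpha}\mathsf K_\alpha(z)$. We use the following classical facts \cite{Wat}. For $\re z>0$ we have $|g(z)|\le g(\re z)$, and $g(x)=O(e^{-x})$ as $x\to\infty$. For $r'<r$ and $\mu>0$,
\begin{equation}\label{eq:add}
g(\mu|\br'-\br|)=2^\alpha\Gamma(\alpha+1)\sum_k\frac{\mathsf I_{k+\alpha}(\mu r')}{(\mu r')^\alpha}\frac{\mathsf K_{k+\alpha}(\mu r)}{(\mu r)^\alpha}Z_k(\cos\gamma).
\end{equation}
For $x>d-2$,
\begin{equation}\label{eq:mellin}
\int_0^\infty g(\mu\rho)\mu^{x-1}d\mu=\Lambda(x)\rho^{-x},\qquad
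\Lambda(x)=2^{x-\alpha-2}\,\Gamma(x/2)\,\Gamma(x/2-\alpha).
\end{equation}

\subsection{Derivation of the expansion}

\begin{lemma}\label{lem:apriori}
Let $K$ be admissible. There are $C$ and $\beta<1$, depending only on $d,\theta,m,\eta_0,B$, with the following properties on $[0,\theta]\times[1,\infty)$. First, $|A_k|\le C\beta^k$. Second, for every $j\ge0$, $A_k$ is uniformly within $C\beta^j$ of a sum of $j$ separable terms.
\end{lemma}
\begin{proof}
For a real vector $\mathbf z$ and a complex vector $\mathbf w$ with $|\mathbf w|\le|\mathbf z|/4$, we have $\bigl|\sqrt{(\mathbf z+\mathbf w)\cdot(\mathbf z+\mathbf w)}-|\mathbf z|\bigr|\le3|\mathbf w|$. Therefore
\[
(s,\gamma)\mapsto t^{-m}K\Bigl(\sqrt{(t-s\cos\gamma)^2+(s\sin\gamma)^2}\Bigr)
\]
is holomorphic and bounded in a complex neighborhood of $[-\theta,\theta]\times\mathbb R$, with width and bound independent of $t\ge1$. Truncating its cosine series in $\gamma$ approximates it within $C\beta^k$ by a polynomial of degree less than $k$ in $\cos\gamma$. Truncating its Chebyshev series in $s$ approximates it within $C\beta^j$ by a polynomial of degree less than $j$ in $s$. Inserting these approximations in \eqref{eq:FH} gives the two claims.
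\end{proof}

In particular, \eqref{eq:harm} converges absolutely.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For a configuration of size $n$, Lemma~\ref{lem:apriori} bounds the $(j+1)$st singular value of $M_k$ by $Cn\beta^{\max(j,k)}\le Cn\beta^{(j+k)/2}$. The score is thus at most
\begin{equation}\label{eq:score}
\bigl(Cne^L\beta^{k/2+(n-1)/4}\bigr)^n.
\end{equation}
This is at most $e^{CL^2}$, which bounds the number of moves. A nonempty configuration of score at least $1/2$ must have $k+n\le CL$, so $\cP\le CL^d$.

By the Schur complement formula, appending $(s,t)$ multiplies the score by $e^L|\mathcal E_k(s,t)|$, where
\[
\mathcal E_k(s,t)=A_k(s,t)-\sum_{i,j}A_k(s,t_j)(M_k^{-1})_{ji}A_k(s_i,t).
\]
By Cramer's rule, deleting $s_i$ and $t_j$ multiplies it by $e^{-L}|(M_k^{-1})_{ji}|$. Stability therefore gives
\begin{equation}\label{eq:stable}
|\mathcal E_k|\le2e^{-L},\qquad|(M_k^{-1})_{ji}|\le2e^L.
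\end{equation}
For a large enough constant $C_1$, the error of \eqref{eq:exp} is at most
\[
\sum_{k\le C_1L}2h_ke^{-L}+\sum_{k>C_1L}Ch_k\beta^k\le CL^{d-1}e^{-L}.
\]

For the lower bound, associate to a function $F(\br',\br)$ the $\cP\times\cP$ matrix
\[
T(F)_{(k,h,i),(k',h',j)}=t_j^{-m}\iint F(s_i\xi,t_j\xi')\,Y_k^h(\xi)Y_{k'}^{h'}(\xi')\,d\xi\,d\xi',
\]
where $s_i$ belongs to degree $k$ and $t_j$ to degree $k'$. The matrix $T(K)$ is block diagonal with blocks $M_k$, so $\|T(K)^{-1}\|_2\le2\cP e^L$. If $S$ has error $\epsilon$, then $\|T(K)-T(S)\|_2\le\cP\epsilon$. If $S$ has fewer than $\cP$ terms, then $T(S)$ is singular, which forces $\cP\epsilon\ge e^{-L}/(2\cP)$. The two bounds imply \eqref{eq:sandwich}.
\end{proof}

Let $D_{k,n}$ be the supremum of $|\det M_k|$ over configurations of size $n$, and define
\[
\Psi_K(L)=\sum_kh_k\max_{n\ge0}\log\bigl(e^{nL}D_{k,n}\bigr).
\]
Call a configuration \emph{extremal} if its size $n$ is the largest maximizer and $|\det M_k|\ge D_{k,n}/2$. Extremal configurations exist by \eqref{eq:score}, and they are stable.

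\begin{lemma}\label{lem:psi}
For admissible $K$ we have $\Psi_K(L)=\int_0^L\cN(x)\,dx+O(L^d\log L)$, with a constant depending only on $d,\theta,m,\eta_0,B$.
\end{lemma}
\begin{proof}
By \eqref{eq:score}, $\Psi_K$ is continuous and piecewise linear, and $0\le\Psi_K(2)\le C$. Its right derivative is the value of $\cP$ for extremal configurations. Integrate \eqref{eq:sandwich} from $2$ to $L$, and use that $\cN$ is nondecreasing and $O(L^d)$.
\end{proof}

For any kernel, let $\Iup(K,\theta)$ and $\Ilo(K,\theta)$ be the upper and lower limits of $(d+1)L^{-d-1}\int_0^L\cN(x)\,dx$. They are unchanged when $K$ is multiplied by a nonzero constant. Adding approximations gives $\cN_{K+H}(L)\le\cN_K(L+1)+\cN_H(L+1)$, so at fixed $\theta$
\begin{equation}\label{eq:subadd}
\Iup(K+H)\le\Iup(K)+\Iup(H),\qquad\Ilo(K+H)\le\Ilo(K)+\Iup(H).
\end{equation}
Let $\psi$ be a bounded radial function on $\mathbb R^d$, supported in the ball of radius $\eta<\theta$. Convolving the source factors of an approximation with $\psi$ gives
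\begin{equation}\label{eq:conv}
\Iup(K*\psi,\theta-\eta)\le\Iup(K,\theta),\qquad\Ilo(K*\psi,\theta-\eta)\le\Ilo(K,\theta).
\end{equation}

\subsection{An equilibrium problem}\label{sec:equil}

Let $G(z,w)=\log|(1-z\bar w)/(z-w)|$ be the Green function of the unit disc. We solve an equilibrium problem in the external field $\kappa\log(1/u)$; see \cite{ST} for the general theory.

\begin{lemma}\label{lem:equil}
For $0<\kappa<1/\ell$ there are $a\in(0,\theta)$ and a positive measure $\omega$ on $[a,\theta]$ of mass $\Phi(\kappa)$ such that
\begin{equation}\label{eq:equil}
\kappa\log\frac1u+2\int G(u,w)\,d\omega(w)\ge1\qquad(0<u\le\theta),
\end{equation}
with equality on $[a,\theta]$. The density of $\omega$ is bounded in $L^{3/2}$ uniformly in $\kappa$.
\end{lemma}
\begin{proof}
Put $q(z)=z/((z-\theta)(1-\theta z))$ and $Q=\kappa^2+Eq$. Since $1/q=1+\theta^2-\theta(z+1/z)$, the imaginary part of $q$ is negative in the upper half disc and positive in the lower one. On $[-1,0]$ and $(\theta,1]$ we have $q\ge0$. On $(0,\theta)$, $q$ decreases from $0$ to $-\infty$. On the unit circle, $q=|1-\theta z|^{-2}$. Thus $Q$ has one zero $a\in(0,\theta)$, and the principal root $\sqrt Q$ is holomorphic on the closed disc minus $[a,\theta]$. Define
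\[
\mathcal U(z)=\re\int_z^1\sqrt{Q(w)}\,\frac{dw}w .
\]
The periods around $0$ and along the unit circle are imaginary, so $\mathcal U$ is single valued. It is harmonic off $\{0\}\cup[a,\theta]$ and vanishes on the unit circle. The integrand is imaginary on both sides of the slit, so there $\mathcal U=\mathcal U(\theta)=1$ by \eqref{eq:E}. On $(0,a)$ we have $Q>0$ and hence $\mathcal U\ge1$.

On the upper side of the slit $\sqrt Q=-i\sqrt{-Q}$, so the upward derivative of $\mathcal U$ is $-\sqrt{-Q(u)}/u$. The lower side is symmetric. Also, $\mathcal U-\kappa\log(1/|z|)$ is harmonic near $0$. Green's representation formula gives
\[
\mathcal U(z)=\kappa\log\frac1{|z|}+2\int G(z,w)\,d\omega(w),\qquad d\omega=\frac{\sqrt{-Q(w)}}{2\pi w}\,dw,
\]
which proves \eqref{eq:equil}. Computing the flux through the unit circle gives
\[
\int_0^{2\pi}\sqrt{Q(e^{i\phi})}\,d\phi=2\pi\kappa+4\pi\,\omega([a,\theta]),
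\]
so the mass is $\Phi(\kappa)$. Finally $E\le E(0)$, so the density is at most $C(w(\theta-w))^{-1/2}$.
\end{proof}

Let $\tau$ be the unweighted Green equilibrium probability measure of $[a,\theta]$. Its Green potential equals a constant $W_1$ on $[a,\theta]$ and is at most $W_1$ in the disc, where $W_1$ is the modulus of the disc slit along $[a,\theta]$ \cite[Section II.5]{ST}. Put $W_0=\int G(u,0)\,d\tau(u)$. Monotonicity of the modulus and integration of \eqref{eq:equil} against $\tau$ give
\begin{equation}\label{eq:W}
W_1\ge\mathcal G(\theta),\qquad\ell\le W_0\le W_1,\qquad\kappa W_0+2\Phi(\kappa)W_1=1.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:const}]
The left side of \eqref{eq:E} is continuous in $(\kappa,\theta,E)$ and increases strictly from $\kappa\ell$ to $\infty$ with $E$. Hence $E$, $\Phi$ and $c_d$ are continuous, and $c_d>0$. By \eqref{eq:W}, $\Phi(\kappa)\le(1-\kappa\ell)/(2\mathcal G(\theta))$. Inserting this in \eqref{eq:c} gives the displayed bound.

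Now let $\theta\ge1/2$. On $[\theta,1]$ we have $1-\theta\le1-\theta w\le2(1-\theta)$, so $J=\int_\theta^1\sqrt q\,dw/w$ lies in $[\sqrt2,2\sqrt2]$. Equation \eqref{eq:E} gives $J\sqrt E\le1\le\kappa\ell+J\sqrt E$. Thus $E\le1/2$, and $E\ge1/32$ when $\kappa\ell\le1/2$. Moreover, $|1-\theta e^{i\phi}|$ is comparable to $\ell+\phi$ on $[0,\pi]$.

The inequality $\sqrt{\kappa^2+x}-\kappa\le\min(\sqrt x,x/\kappa)\le x^{3/4}\kappa^{-1/2}$ now gives $\Phi(\kappa)\le C(\kappa\ell)^{-1/2}$ with an absolute constant. Integrating only over $\phi\le\ell$ bounds $\Phi(\kappa)$ below by a positive absolute constant when $\kappa\ell\le1/2$. Insert both estimates in \eqref{eq:c}.
\end{proof}

\subsection{Number of terms for a model kernel}

\begin{lemma}\label{lem:model}
For $K(\rho)=\rho^{-d}$ and every $m\ge0$, we have $\cN(L)/L^d\to c_d(\theta)$.
\end{lemma}
\begin{proof}
Put $u=s^2/\theta\in[0,\theta]$, $v=\theta/t^2\in(0,\theta]$ and $b=(d+m)/2$. By \eqref{eq:poisson} and Cauchy's determinant formula,
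\begin{equation}\label{eq:cauchy}
A_k=\Bigl(\frac v\theta\Bigr)^b\frac{(uv)^{k/2}}{1-uv},\qquad
\mathcal E_k=A_k\prod_i\frac{(u-u_i)(v-v_i)}{(1-uv_i)(1-u_iv)}
\end{equation}
for any configuration with $M_k$ invertible. Since $\Phi$ is continuous, Riemann sums give
\begin{equation}\label{eq:riemann}
\sum_{1\le k<L/\ell}h_k\bigl(L\Phi(k/L)+O(1)\bigr)=(c_d(\theta)+o(1))L^d.
\end{equation}
Below, $1\le k<L/\ell$ and $\kappa=k/L$.

\emph{Lower bound.} Take a stable configuration and set $v=u$ in \eqref{eq:cauchy}. By \eqref{eq:stable},
\[
(k+b)\log\frac1u+\sum_{i=1}^{n_k}\bigl(G(u,u_i)+G(u,v_i)\bigr)\ge L-\log2\qquad(0<u\le\theta).
\]
Integrating against $\tau$ gives $(k+b)W_0+2n_kW_1\ge L-\log2$. With \eqref{eq:W}, this yields
\[
n_k\ge L\Phi(\kappa)-\frac b2-\frac{\log2}{2\mathcal G(\theta)}.
\]
Now \eqref{eq:riemann} and \eqref{eq:sandwich} give $\liminf\cN(L)/L^d\ge c_d(\theta)$.

\emph{Upper bound.} Divide $[a,\theta]$ into $n=\lceil L\Phi(\kappa)\rceil$ intervals of equal $\omega$-mass, which is at most $1/L$. Call the endpoints $a_0<\dots<a_n$, and let $u\in(0,\theta]$ be none of them. The function $G(u,\cdot)$ decreases away from $u$ on each side. On each interval that does not contain $u$, the integral of $L\,G(u,\cdot)\,d\omega$ is therefore at most $G(u,a_i)$, where $a_i$ is the endpoint of that interval nearest to $u$. These endpoints are distinct.

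At most one interval contains $u$, and there we use $G(u,w)\le\log(1/|u-w|)$. The part with $|u-w|\ge L^{-4}$ contributes at most $4\log L$. The rest contributes $O(L\cdot L^{-4/3}\log L)$, by H\"older's inequality and the density bound. Together with \eqref{eq:equil}, this gives
\[
\frac k2\log\frac1u+\sum_{i=0}^nG(u,a_i)\ge\frac L2-C\log L,
\]
which also holds trivially at $0$ and at the $a_i$. Taking $u_i=v_i=a_i$ in \eqref{eq:cauchy} gives $|\mathcal E_k|\le L^Ce^{-L}$ with at most $L\Phi(\kappa)+2$ radial terms.

Degree $0$ needs only $O(L)$ terms, by Lemma~\ref{lem:apriori}. Dropping all degrees $k\ge L/\ell$ costs $O(L^{d-2}e^{-L})$, because $|A_k|\le\theta^k/(1-\theta^2)$. By \eqref{eq:riemann}, $\cN(L-C\log L)\le(c_d(\theta)+o(1))L^d$.
\end{proof}

\subsection{Comparison of kernels}

We write kernels as superpositions of Yukawa potentials, as in the K\"all\'en--Lehmann representation of field theory. For a complex measurable \emph{density} $\sigma$ with $|\sigma(\mu)|\le Ce^{\eta\mu}$, set
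\[
K_\sigma(\rho)=\int_0^\infty g(\mu\rho)\,\sigma(\mu)\,\mu^{d-1}d\mu .
\]
This function is holomorphic for $\re\rho>\eta$ and bounded on each half-plane $\re\rho\ge\eta'>\eta$. It is admissible if $\theta+\eta<1$. By \eqref{eq:mellin}, the constant density gives $K_1=\Lambda(d)\rho^{-d}$.

\begin{lemma}\label{lem:compare}
Suppose $|\sigma|\le\tilde\sigma\le Ce^{\eta\mu}$ and $\theta+\eta<1$. Then for every degree and configuration, $|\det M_k|$ for $K_\sigma$ is at most its value for $K_{\tilde\sigma}$. Hence $\Iup(K_\sigma)\le\Iup(K_{\tilde\sigma})$ and $\Ilo(K_\sigma)\le\Ilo(K_{\tilde\sigma})$.
\end{lemma}
\begin{proof}
Put $\nu=k+\alpha$. By \eqref{eq:add},
\begin{equation}\label{eq:Asigma}
A_k(s,t)=2^\alpha\Gamma(\alpha+1)\,t^{-m}(st)^{-\alpha}\int_0^\infty\mathsf I_\nu(\mu s)\mathsf K_\nu(\mu t)\,\sigma(\mu)\,\mu\,d\mu.
\end{equation}
By reordering and continuity, assume the $s_i$ and the $t_j$ are positive and strictly increasing. By the continuous Cauchy--Binet formula, $\det M_k$ is a positive factor independent of $\sigma$ times
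\[
\int_{0<\mu_1<\dots<\mu_n}\det[\mathsf I_\nu(\mu_ls_i)]\,\det[\mathsf K_\nu(\mu_lt_j)]\prod_l\sigma(\mu_l)\mu_l\,d\mu_l.
\]
It suffices to show that neither determinant changes sign. Recall that $\det[e^{x_iy_j}]>0$ for strictly increasing real $x_i$ and $y_j$ \cite{Kar}. Apply Cauchy--Binet to the representations
\[
\mathsf I_\nu(\mu s)=\sum_{j\ge0}\frac{(\mu/2)^{\nu+2j}s^{\nu+2j}}{j!\,\Gamma(\nu+j+1)},\qquad
\mathsf K_\nu(\mu t)=\frac12\Bigl(\frac t{2\mu}\Bigr)^\nu\int_0^\infty e^{-\mu^2y}e^{-t^2/(4y)}\frac{dy}{y^{\nu+1}}.
\]
The first determinant is then positive, and the second has sign $(-1)^{n(n-1)/2}$. Thus $\Psi_{K_\sigma}\le\Psi_{K_{\tilde\sigma}}$, and Lemma~\ref{lem:psi} finishes the proof.
\end{proof}

Let $\chi_\eta$ be a smooth radial probability density on $\mathbb R^d$ that is positive exactly on the open ball of radius $\eta$. Put $\hat\chi_\eta(\mu)=\int\chi_\eta(\mathbf w)e^{\mu w_1}d\mathbf w$. The term $k=0$ of \eqref{eq:add} shows that convolution with $\chi_\eta$ multiplies $g(\mu\rho)$ by $\hat\chi_\eta(\mu)$ for $\rho>\eta$. Hence, for densities and distances at which the integrals converge absolutely,
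\begin{equation}\label{eq:chi}
K_\sigma*\chi_\eta=K_{\sigma\hat\chi_\eta},\qquad\max(1,c\,e^{\eta\mu/2})\le\hat\chi_\eta(\mu)\le e^{\eta\mu},
\end{equation}
with $c>0$.

\begin{lemma}\label{lem:spectral}
Let $\sigma$ be measurable and bounded on bounded sets.
\begin{enumerate}
\item[(a)] If $|\sigma|\le Ce^{\eta\mu}$ with $\eta>0$ and $\theta+2\eta<1$, then $\Iup(K_\sigma,\theta)\le c_d(\theta+2\eta)$.
\item[(b)] If $\sigma$ has bounded support, then $\Iup(K_\sigma,\theta)=0$.
\item[(c)] If $\sigma/\sigma_0\to1$ at infinity, where $1\le\sigma_0\le Ce^{\eta\mu}$ and $\theta+\eta<1$, then $\Ilo(K_\sigma,\theta)\ge c_d(\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $|\sigma|\le C\hat\chi_{2\eta}$. Lemma~\ref{lem:compare}, \eqref{eq:chi}, \eqref{eq:conv} and Lemma~\ref{lem:model} give
\[
\Iup(K_\sigma,\theta)\le\Iup(K_1*\chi_{2\eta},\theta)\le\Iup(K_1,\theta+2\eta)=c_d(\theta+2\eta).
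\]

(b) Let the support lie in $[0,\mu_0]$. Keeping $n$ terms of the series of $\mathsf I_\nu(z)$ leaves a remainder of at most $(z/2)^{2n}\mathsf I_\nu(z)/n!$. Doing this in \eqref{eq:Asigma} gives $n$ separable terms. The error is at most $C\theta^k\mu_0^{2n}/n!$, since the radial factor of $K_1$ is at most $C\theta^k$. So $n=o(L)$ and $k=O(L)$ suffice, and $\cN(L)=o(L^d)$.

(c) Lemmas~\ref{lem:model} and \ref{lem:compare} give $\Ilo(K_{\sigma_0})\ge c_d(\theta)$. Since $\sigma$ may be complex, we must rule out cancellation in the determinants. Fix $0<\delta<1$, and choose $\mu_0$ so that $\sigma_1=(\sigma-\sigma_0)\mathbf 1_{\mu>\mu_0}$ satisfies $|\sigma_1|\le\delta\sigma_0$. Write $K^z=K_{\sigma_0+z\sigma_1}$. These kernels are admissible with common constants for $|z|\le2$.

Take extremal configurations for $K^0$ at level $L$. They have $\cP\le CL^d$ terms, with $C$ independent of $\delta$. Let $M_k(z)$ be the matrices of $K^z$ at these radii, and consider the polynomial $F(z)=\prod_k\det M_k(z)^{h_k}$. Lemma~\ref{lem:compare} gives $|F(z)|\le|F(0)|(1+\delta|z|)^{\cP}$. Let $\mathcal M(x)=\max_{|z-1|=x}|F(z)|$. Then $\mathcal M(1)\ge|F(0)|$ and $\mathcal M(e)\le|F(0)|e^{4\delta\cP}$. Hadamard's three-circles theorem gives
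\[
\log\mathcal M(e^{-L})\ge(L+1)\log\mathcal M(1)-L\log\mathcal M(e)\ge\log|F(0)|-4\delta L\cP.
\]
Hence some $z$ with $|z-1|=e^{-L}$ satisfies
\[
\Psi_{K^z}(L)\ge L\cP+\log|F(z)|\ge\Psi_{K^0}(L)-\cP\log2-4\delta L\cP.
\]
On $[1-\theta,\infty)$ we have $|K^z-K^1|\le Ce^{-L}$, so $\cN_{K^z}(x)\le\cN_{K^1}(x+1)$ for $x\le L-C$. By the uniformity in Lemma~\ref{lem:psi},
\[
\Psi_{K^z}(L)\le\int_0^L\cN_{K^1}(x)\,dx+O(L^d\log L).
\]
It follows that $\Ilo(K^1)\ge c_d(\theta)-C\delta$. The density of $K^1-K_\sigma$ is bounded and has bounded support. By (b) and \eqref{eq:subadd}, $\Ilo(K_\sigma)\ge c_d(\theta)-C\delta$. Let $\delta\to0$.
\end{proof}

The next lemma gives every half-plane kernel a density, up to a remainder that needs few terms.

\begin{lemma}\label{lem:split}
Let $K$ be a half-plane kernel, $R\ge6$ and $0<\eta<1-\theta$. Then $K=K_\sigma+H$ on $\re\rho>\eta$, where
\[
|\sigma(\mu)|\le C\mu^{d+2}e^{\eta\mu},\qquad\Iup(H,\theta)\le(\log(R/3))^{-d}.
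\]
One may take $\eta=0$ if $K$ continues holomorphically to a sector wider than the half-plane and is $O(|\rho|^{-d-1})$ there as $\rho\to0$.
\end{lemma}
\begin{proof}
Put $\lambda=d+1$. We have $\Lambda(2\lambda+2j)=4^j(\lambda)_j(\lambda-\alpha)_j\Lambda(2\lambda)$, where $(\cdot)_j$ is the rising factorial. The binomial series and \eqref{eq:mellin} give, for real $\rho>|w|$,
\begin{equation}\label{eq:atom}
(\rho^2-w^2)^{-\lambda}=K_{\sigma_w}(\rho),\qquad
\sigma_w(\mu)=\frac{\mu^{d+2}}{\Lambda(2\lambda)}\sum_{j\ge0}\frac{(\mu w/2)^{2j}}{j!\,(\lambda-\alpha)_j}.
\end{equation}
The sum is the mean of $e^{\mu w\xi_1}$ over the unit sphere of $\mathbb R^{d+4}$, so its modulus is at most $e^{\mu|\re w|}$. By analytic continuation, \eqref{eq:atom} holds for $\re\rho>|\re w|$.

Let $F$ be a $d$-fold primitive of $\zeta\mapsto K(\sqrt\zeta)$ on $\mathbb C\setminus(-\infty,0]$, and let $\Omega=\{w:\re w>\eta,\ |w|<R\}$. Squaring is injective on $\Omega$, so Cauchy's formula gives
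\[
K(\rho)=\frac{d!}{2\pi i}\oint_{\partial\Omega}\frac{2wF(w^2)}{(w^2-\rho^2)^\lambda}\,dw,\qquad\rho\in\Omega.
\]
Under the extra hypothesis this remains valid for $\eta=0$. Indeed, then $K(\sqrt\zeta)=O(|\zeta|^{-(d+1)/2})$ with $(d+1)/2<d$, so $F$ is bounded near $0$ and $wF(w^2)$ extends continuously to $\overline\Omega$.

By \eqref{eq:atom}, the vertical part of the contour contributes a kernel $K_\sigma$ with the stated bound. The circular arc contributes $H_0(\rho^2)$, where $H_0$ is holomorphic for $|\zeta|<R^2$. Thus $H=K-K_\sigma$ is holomorphic for $\re\rho>\eta$, is $O(|\rho|^m)$ at infinity in horizontal strips, and equals $H_0(\rho^2)$ on $\Omega$.

For $r\ge R/2$, apply Lemma~\ref{lem:taylor} to $H$ with $\delta=R/3$. For $1\le r\le R/2$, apply Cauchy's estimates to $H_0(r^2-2rz\cos\gamma+z^2)$ on $|z|\le R/3$, where the argument has modulus at most $(5R/6)^2$. In both cases the Taylor polynomial of degree $p$ has error at most $C(3/R)^p$. It has $\binom{p+d}d$ terms, and $p=L/\log(R/3)+O(1)$ suffices.
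\end{proof}

\subsection{Number of terms for general kernels}

By \eqref{eq:sandwich}, $\cP(L)/L^d$ and $\cN(L)/L^d$ have the same upper and lower limits, so we work with $\cN$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Apply Lemma~\ref{lem:split} with a small $\eta>0$. Then $|\sigma|\le Ce^{2\eta\mu}$, so Lemma~\ref{lem:spectral}(a) and \eqref{eq:subadd} give
\[
\Iup(K,\theta)\le c_d(\theta+4\eta)+(\log(R/3))^{-d}.
\]
Letting $R\to\infty$ and $\eta\to0$ yields
\begin{equation}\label{eq:upper}
\Iup(K,\theta)\le c_d(\theta).
\end{equation}
This implies the bound on the lower limit. Since $\cN$ is nondecreasing,
\[
\frac Ld\,\cN(L)\le\int_0^{(1+1/d)L}\cN(x)\,dx\le(c_d(\theta)+o(1))\frac{(1+1/d)^{d+1}L^{d+1}}{d+1},
\]
which is the bound on the upper limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $\rho^bp(\log\rho)$ be a term of \eqref{eq:asym} that is not polyharmonic, and choose an integer $j\ge0$ with $2j-b>2d+2$. By Cauchy's estimates, $\Delta^jK$ is a half-plane kernel, and \eqref{eq:asym} may be differentiated termwise in a slightly smaller sector. Thus
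\[
\Delta^jK=\sum_{x_i>d}\rho^{-x_i}\tilde p_i(\log\rho)+K_{\rm rem},\qquad x_i=2j-b_i.
\]
The sum is finite, the $\tilde p_i$ are polynomials, and $K_{\rm rem}$ is a half-plane kernel that is $O(|\rho|^{-d-1})$ at $0$ in that sector. The chosen term survives, so the largest $x_i$ with $\tilde p_i\ne0$ exceeds $2d+2$. Call it $x$, and let $n$ be the degree of its polynomial.

By \eqref{eq:mellin}, $\rho^{-y}$ has density $\mu^{y-d}/\Lambda(y)$ for $y>d$. Differentiating in $y$ shows that the $i$th term has density $\mu^{x_i-d}$ times a polynomial in $\log\mu$ of the same degree as $\tilde p_i$. Apply Lemma~\ref{lem:split} to $K_{\rm rem}$ with $\eta=0$. The resulting density is $O(\mu^{d+2})$, and $d+2<x-d$. Altogether $\Delta^jK=K_\sigma+H$, where $\Iup(H,\theta)\le(\log(R/3))^{-d}$, $\sigma$ is bounded on bounded sets, and
\[
\frac{\sigma(\mu)}{\sigma_0(\mu)}\to c\ne0,\qquad\sigma_0(\mu)=(1+\mu)^{x-d}\log^n(e+\mu).
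\]

Now take $0<\eta<\min(\theta,1-\theta)$. For $\rho\ge1-\theta+\eta$, integration by parts and \eqref{eq:chi} give
\[
K_{\sigma\hat\chi_\eta}=K*\Delta^j\chi_\eta-H*\chi_\eta .
\]
Since $1\le\sigma_0\hat\chi_\eta\le Ce^{2\eta\mu}$ and $(\theta-\eta)+2\eta<1$, Lemma~\ref{lem:spectral}(c) applies to $\sigma\hat\chi_\eta/c$ at ratio $\theta-\eta$. With \eqref{eq:subadd} and \eqref{eq:conv},
\[
c_d(\theta-\eta)\le\Ilo(K_{\sigma\hat\chi_\eta},\theta-\eta)\le\Ilo(K,\theta)+(\log(R/3))^{-d}.
\]
Let $R\to\infty$ and $\eta\to0$. In view of \eqref{eq:upper}, we obtain $\int_0^L\cN\sim c_d(\theta)L^{d+1}/(d+1)$. Finally, for $0<\delta<1$, monotonicity gives
\[
\int_{(1-\delta)L}^L\cN\le\delta L\,\cN(L)\le\int_L^{(1+\delta)L}\cN .
\]
Divide by $\delta L^{d+1}$, let $L\to\infty$, and then let $\delta\to0$.
\end{proof}

\subsection{Compression for the exceptional kernels}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
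Fix $R\ge6$. For targets with $r>R$, Lemma~\ref{lem:taylor} with $\delta=R/2$ gives error $e^{-L}$ with at most $(L/\log(R/2)+O(1))^d$ terms.

For $1\le r\le R$, let $K^{[n]}$ be obtained by keeping the first $n$ Taylor terms of each $f_i$. The $f_i$ are entire, so some $n=o(L)$ gives $|K-K^{[n]}|\le e^{-L}/2$ on $[1-\theta,R+\theta]$. The functions $K^{[n]}$ are bounded on compact subsets of the half-plane, uniformly in $n$. By Lemma~\ref{lem:taylor} with $\delta=(1+\theta)/2$, the Taylor polynomial of $K^{[n]}$ in $\br'$ of some degree $p=O(L)$ has error at most $e^{-L}/2$.

The operator $\Delta^{n+d}$ annihilates $K^{[n]}$. It therefore annihilates each homogeneous component of this polynomial. The Laplacian maps polynomials of degree at most $p$ onto those of degree at most $p-2$. So, taking $p\ge2(n+d)$ as we may, the Taylor polynomial lies for every $\br$ in a fixed space of dimension
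\[
\binom{p+d}d-\binom{p-2(n+d)+d}d=O\bigl((n+d)p^{d-1}\bigr)=o(L^d).
\]
Multiplying the two approximations by the indicators of their target regions and adding gives $\limsup\cN(L)/L^d\le(\log(R/2))^{-d}$. Let $R\to\infty$.
\end{proof}

\end{document}
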